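# Level Rankings Use an Asymptotically Optimal Number of Variables Among Local Translations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Translation-based answer set programming separates stable models from supported ones by means of level ranking constraints. For $n$ recursively defined atoms, these require $n$ integer variables or $O(n\log n)$ Boolean ones. We prove that, in the worst case, this is optimal up to a constant factor among *local* translations, in which each formula mentions the input atoms of boundedly many definitions. The formulas may otherwise be arbitrary Boolean functions of atoms and of polynomially many linear constraints. They may also be supplemented by polynomially many loop formulas and by any number of linear equations and congruences over atoms. For an explicit family of positive normal programs, every correct translation of this kind with $b$ new atoms and $q$ numeric variables satisfies $b+q\log n=\Omega(n\log n)$. No complexity assumption is used. The proof rests on a mixing theorem for interleaved products in the symmetric group. This theorem also shows that acyclicity of $n$-vertex digraphs has nondeterministic number-on-forehead communication complexity $\Theta(n\log n)$ for every fixed number $k\ge2$ of players.

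## 1 Introduction

Answer set programming (ASP, [4]) describes the solutions of a problem as the stable models [9] of a logic program. One way to find them is to translate the program into Boolean satisfiability, satisfiability modulo theories, or mixed-integer programming. Completion [6] accounts for supported models, so the main task of a translation is to exclude atoms that support each other in a circle.

Two devices are commonly used. *Loop formulas* [17] need no new symbols, but exponentially many may be required. *Level rankings* [8, 14, 18, 19] attach a number to every recursive atom and demand that numbers increase along derivations. Building on ordered completion [1], Janhunen [15] extends ranking constraints to monotone and convex aggregates. His formulas keep each aggregate intact, and one stated motivation is to obtain rankings with fewer variables. The outcome is one integer variable per recursive atom. It is natural to ask whether a target language that can evaluate whole aggregates could manage with substantially fewer.

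Known lower bounds leave this open. The conditional bound of Lifschitz and Razborov [16] concerns translations without new atoms. Bounds for locally checkable proofs [10] restrict which auxiliary values a constraint may read. Two-party communication bounds, such as those of Raz and Spieker [20] and Zhang [23] for connectivity, apply when the input can be cut in two so that no formula reads both parts. Such a cut need not exist once a formula may combine two definitions.

In this work, we consider translations in which a formula may read *all* auxiliary symbols, together with the input atoms of *any* $w$ definitions, for a constant $w$. We allow polynomially many linear constraints on numeric variables, as well as several kinds of global formulas, including polynomially many loop formulas. For this class, specified in Definition 2, level rankings are optimal in the worst case up to a constant factor (Theorem 1). Boolean translations of the class with too few new atoms also fail badly at counting: on our hard inputs, almost all of their models are unstable (Theorem 3).

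The proof connects translations with number-on-forehead communication [2], in the manner of Håstad and Goldmann [13]. Our programs test whether an interleaved product of permutations is the identity. Gowers and Viola [12] show that interleaved products over $\mathrm{SL}(2,q)$ remain nearly uniform after a short protocol. This fails in the symmetric group, where the players can cheaply follow one point through the product. We show that the product nevertheless retains almost all of its entropy (Theorem 2). A consequence is a tight nondeterministic bound for acyclicity with any fixed number of players. We are not aware of an earlier superlinear bound for three or more.

Several ingredients come from earlier work. The passage to products on a cube follows [2, 5, 12]. Comparing Parseval's identity with the dimension of a representation is the method of [11, 21]. Bounding accepting sets by a correlation estimate is also the strategy of [24], and our treatment of long formulas adapts Schuler's width reduction [22]. The main new ingredient is the entropy bound of Lemma 1.

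Section 2 fixes notation. Section 3 introduces local translations and the hard programs. Section 4 proves the mixing theorem, and Section 5 extends it to the remaining kinds of formulas. Section 6 discusses the limits of the results.

## 2 Preliminaries

A *normal program* $P$ is a finite set of rules $a\leftarrow B^+,{\sim}B^-$, where $B^+$ and $B^-$ are sets of atoms. It is *positive* if every $B^-$ is empty. The body of a rule $r$, read as a conjunction, is $\mathrm B(r)$. Atoms occurring as heads are *defined*, and the other atoms of the signature $\mathrm{At}(P)$ are *input atoms*. The *definition* $\mathrm{Def}(a)$ consists of the rules with head $a$.

A set $M\subseteq\mathrm{At}(P)$ is *supported* if each defined atom $a$ belongs to $M$ exactly when $M$ satisfies a body in $\mathrm{Def}(a)$. It is *stable* if it is the least model of the reduct $P^M$ [9] together with the input atoms of $M$ as facts. The *loop formula* of a nonempty set $L$ of defined atoms is
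$$\bigvee_{a\in L}a\ \to\ \bigvee\{\mathrm B(r)\mid r\in\mathrm{Def}(a),\ a\in L,\ B^+(r)\cap L=\emptyset\}.$$

Logarithms are binary. We write $G=S_m$ for the permutations of $[m]=\{1,\dots,m\}$. They act on the right, so $u\pi$ is the image of $u$. Suppose that $y$ distinct points are each confined to a set of at most $s$ images. Since $m!/(m-y)!\ge(m/3)^y$, a uniform permutation meets these requirements with probability at most
$$(3s/m)^y.\tag{1}$$

Let $\mu$ be the uniform measure on tuples $\vec\pi=(\pi_1,\dots,\pi_D)\in G^D$. The coordinates are called *layers*. Put $\mathrm{prod}(\vec\pi)=\pi_1\cdots\pi_D$ and
$$Y=\{\vec\pi\mid\mathrm{prod}(\vec\pi)=\mathrm{id}\},\qquad\text{so that }\mu(Y)=1/|G|.$$

Given $k\ge2$ players, layer $\ell$ is *owned* by the player $i(\ell)\in[k]$ congruent to $\ell$ modulo $k$. A *cylinder intersection* is a set $X_1\cap\dots\cap X_k$ in which membership in $X_i$ does not depend on the layers of player $i$. A condition on fewer than $k$ layers misses some player. Hence any conjunction of such conditions defines a cylinder intersection. More generally, a *cylinder product* is a function $\Phi=\varphi_1\cdots\varphi_k$, where each $\varphi_i$ is complex-valued, satisfies $|\varphi_i|\le1$, and does not depend on the layers of player $i$.

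Choose two independent uniform copies $\pi_\ell^0,\pi_\ell^1$ of every layer. For a *corner* $c\in\{0,1\}^k$, let $\vec\pi^{\,c}$ use copy $c_{i(\ell)}$ in layer $\ell$. The *cube inequality* [2, 5] states that, for every real function $f$ and cylinder product $\Phi$,
$$\bigl|\mathbb E[f\Phi]\bigr|^{2^k}\le\mathbb E\prod_{c\in\{0,1\}^k}f(\vec\pi^{\,c}).\tag{2}$$
It follows from $k$ applications of Cauchy–Schwarz, the $i$th of which removes $\varphi_i$ and duplicates the layers of player $i$.

Finally, we recall standard facts about irreducible unitary representations [7]. The group $G$ has at most $2^m$ of them. Their characters $\chi_\rho$ are real, and their dimensions $d_\rho$ satisfy
$$\sum_\rho d_\rho^2=|G|,\qquad \sum_\rho d_\rho\chi_\rho(\sigma)=|G|\cdot\mathbf 1[\sigma=\mathrm{id}].\tag{3}$$
For irreducible $\rho$, the map $R(g_1,\dots,g_K)=\rho(g_1)\otimes\dots\otimes\rho(g_K)$ is an irreducible representation of $G^K$. Given a distribution $\nu$ on $G^K$, put $\hat\nu(R)=\sum_g\nu(g)R(g)$. Parseval's identity bounds its operator norm:
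$$d_\rho^K\,\|\hat\nu(R)\|^2\le|G|^K\sum_g\nu(g)^2\le|G|^K\max_g\nu(g).\tag{4}$$

## 3 Level Rankings and Local Translations

Besides $\mathrm{At}(P)$, our target language has *new atoms* and *numeric variables*, each of the latter ranging over the integers or the reals. A *numeric constraint* is a non-strict linear inequality with integer coefficients that involves at least one numeric variable. It may also involve atoms, read as $0$ or $1$. A *formula* is any Boolean function of finitely many atoms and numeric constraints.This language includes difference logic, mixed-integer programming, and all aggregates over atoms. We do not charge for the length of a formula.

**Definition 1.** A *translation* of $P$ is a finite set $F$ of formulas. It is *complete* if every stable model of $P$ extends to a model of $F$. It is *correct* if, in addition, every model of $F$ restricts to a stable model of $P$. A formula is *$w$-local* if its input atoms all occur in the union of at most $w$ definitions.

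Locality places no restriction on defined atoms, new atoms, or numeric variables. Correctness does not require a one-to-one correspondence. Ranking constraints give the following well-known upper bound [8, 14, 19].

**Proposition 1.** *Let $P$ be a normal program with $n$ defined atoms, and let $0\le q\le n$. Then $P$ has a correct translation consisting of $1$-local formulas, with $q$ numeric variables, $(n-q)\lceil\log n\rceil$ new atoms, and at most $n^2$ numeric constraints.*

*Proof.* For each defined atom $a$, take
$$a\leftrightarrow\bigvee_{r\in\mathrm{Def}(a)}\mathrm B(r),\qquad a\to\bigvee_{r\in\mathrm{Def}(a)}\Bigl(\mathrm B(r)\wedge\bigwedge_{a'\in B^+(r)\text{ defined}}x_{a'}<x_a\Bigr).$$
A stable model satisfies these formulas when the $x_a$ are the derivation stages, numbered within $\{0,\dots,n-1\}$. Conversely, any model satisfies the reduct, and induction on $x_a$ shows that each true defined atom is derivable. Any $n-q$ of the variables can be replaced by binary numerals. ∎

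The tight ordered completion of [15] has the same shape in the presence of aggregates. Once its abbreviating atoms are replaced by their defining formulas, it is $1$-local and only the level variables remain. Our lower bound covers a much larger class.

**Definition 2.** A translation of a program with $n$ defined atoms is *$(w,p)$-admissible* if it contains at most $n^p$ distinct numeric constraints and consists of

- **(a)** any number of $w$-local formulas;
- **(b)** any number of linear equations and congruences over atoms, with integer coefficients; and
- **(c)** at most $n^p$ further formulas, each a loop formula or an implication $e_1\wedge\dots\wedge e_j\to\phi$, where the $e_i$ are arbitrarily many input atoms and $\phi$ is $w$-local.

The hard program $P_m$ has $n=m(m+1)$ defined atoms $a_{\ell,u}$, where $0\le\ell\le m$ and $u\in[m]$. Its input atoms are $e_{\ell,u,v}$ for $\ell,u,v\in[m]$, and its rules are
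$$a_{\ell,v}\leftarrow a_{\ell-1,u},\,e_{\ell,u,v}.\qquad a_{\ell-1,u}\leftarrow a_{\ell,v},\,e_{\ell,u,v}.\qquad(\ell,u,v\in[m])\tag{5}$$
$$a_{0,1}.\qquad a_{0,u+1}\leftarrow a_{0,u},\,a_{m,u}.\qquad(1\le u<m)\tag{6}$$
Whenever $P_m$ is concerned, we take $D=m$. For $\vec\pi\in G^m$, the *candidate* $M_{\vec\pi}$ contains all defined atoms and those $e_{\ell,u,v}$ for which $u\pi_\ell=v$.

**Proposition 2.** *Every candidate is supported, and $M_{\vec\pi}$ is stable if and only if $\vec\pi\in Y$.*

*Proof.* Support is immediate. Let $\sigma=\mathrm{prod}(\vec\pi)$. Call the atoms $a_{\ell,\,u\pi_1\cdots\pi_\ell}$, $0\le\ell\le m$, the *strand* of $u$. The applicable rules in (5) derive the atoms of one strand from each other. By (6), strand $1$ is derived first, and strand $u+1$ is derived from strands $u$ and $u\sigma^{-1}$.

Strands can therefore only be derived in increasing order. All are derived exactly when $u\sigma^{-1}\le u$ for every $u<m$, which is equivalent to $\sigma=\mathrm{id}$. ∎

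**Theorem 1.** *For all integers $w,p\ge1$ there is $\delta>0$ such that the following holds for sufficiently large $m$ and $n=m(m+1)$. Every correct $(w,p)$-admissible translation of $P_m$ with $b$ new atoms and $q$ numeric variables satisfies*
$$b+q\log n\ \ge\ \delta\,n\log n.$$

The theorem is proved in Section 5. Since $P_m$ is positive and normal, the bound also applies to every larger class of programs, including those with monotone or convex aggregates. The following example shows how local formulas can save variables.

**Example 1.** Let $w$ divide $m$. Label each atom $a_{\ell,u}$ for which $w$ divides $\ell$. For $\ell=0$ and $\ell=m$, the label is the constant $u$. Otherwise it is a numeral made of $\lceil\log m\rceil$ new atoms.

For every path of $w$ input atoms between consecutive labelled levels, require the labels at its ends to agree whenever the whole path is true. These formulas are $w$-local. Among the candidates they admit exactly the stable ones, using $O((n\log n)/w)$ new atoms. ∎

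## 4 The Case of Local Formulas

Fix values $z$ for the new atoms and numeric variables of a translation $F$ of $P_m$. The *slice* $X_z$ consists of all $\vec\pi$ for which $M_{\vec\pi}$ and $z$ satisfy $F$. If $F$ is correct, the union of its slices is $Y$.

The input atoms of one definition belong to at most two layers. Thus $w$-local formulas give slices that are cylinder intersections for $2w+1$ players. We will show that a cylinder intersection contained in $Y$ must be very small.

### 4.1 Products on a Cube

Put $K=2^k$, and let $\nu_D$ be the distribution of $(\mathrm{prod}(\vec\pi^{\,c}))_c$ on $G^K$. Every permutation occurs in half of these $K$ products. Nevertheless, a constant number of layers gives them nearly maximal joint entropy.

**Lemma 1.** *For $k\ge2$ and $0<\eta<1$, there is a multiple $T$ of $k$ such that, for all sufficiently large $m$,*
$$\max_g\nu_T(g)\le|G|^{-(1-\eta)K}.$$

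*Proof.* Put $\theta=\eta/4$. Choose an integer $t>K/\theta$ with
$$(1-\theta^{K-1})^{\,t-K/\theta}\le\theta,\tag{7}$$
and let $T=kt$. Constants hidden in $O(\cdot)$ depend only on $k$ and $\eta$. Fix a target $g=(g_c)_c$.

There are $N=Km$ *tokens* $(c,u)\in\{0,1\}^k\times[m]$. Token $(c,u)$ starts at position $u$ at time $0$. In step $\ell$, it is moved by copy $c_{i(\ell)}$ of layer $\ell$. At any time, each position holds exactly one token of each corner. The other $K-1$ tokens at a token's position are its *companions* at that time. We must bound the probability that every token $(c,u)$ finishes at $ug_c$.

*Step 1: reunions are rare.* A *reunion* is a pair $(\ell,v)$ such that position $v$ at time $\ell$ holds two tokens that used different copies in step $\ell$ and were companions at some earlier time.

Condition on the layers before $\ell$ and on $\pi_\ell^0$. The tokens brought to $v$ by $\pi_\ell^0$ are then known. Together they have at most $K^2T$ former companions, whose positions at time $\ell-1$ are also known. Thus a reunion at $(\ell,v)$ confines $v(\pi_\ell^1)^{-1}$ to a known set of at most $K^2T$ positions.

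Applying (1) layer by layer, any $N$ specified pairs are all reunions with probability at most $(3K^2T/m)^N$. There are at most $2^{Tm}$ sets of pairs, so
$$\Pr[\text{at least }N\text{ reunions}]\le2^{O(m)}m^{-N}.\tag{8}$$
For the rest of the proof, consider outcomes with fewer than $N$ reunions.

*Step 2: most tokens keep meeting new companions.* The times $0,k,\dots,(t-1)k$ are *checkpoints*. A checkpoint is *repeating* for a token $\alpha$ if some companion $\alpha'$ of $\alpha$ at that checkpoint was also its companion at an earlier checkpoint.

Suppose that $jk$ is repeating for $\alpha$, with witness $\alpha'$. The two tokens have different corners, so they use different copies in at least one of the steps $(j-1)k+1,\dots,jk$. Let $\ell$ be the last such step. From time $\ell$ to time $jk$ they are moved by the same bijections. Hence they already share a position at time $\ell$, and this is a reunion.

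A reunion determines $j$, and its position holds $K$ tokens. There are therefore fewer than $KN$ pairs consisting of a token and one of its repeating checkpoints. It follows that at least $(1-\theta)N$ tokens have at most $K/\theta$ repeating checkpoints. For each such token, the companion sets at the remaining checkpoints are pairwise disjoint.

*Step 3: most tokens can be isolated from each other.* Keeping the permutations fixed, declare each token *idle* independently with probability $\theta$. Call a token *lonely* if it is not idle and, at some checkpoint, all its companions are idle.

By (7) and disjointness, each token found in Step 2 is lonely with probability at least $1-2\theta$. Some choice of idle tokens therefore gives a set $\Lambda$ of
$$y\ge(1-3\theta)N$$
lonely tokens. Every $\alpha\in\Lambda$ has a time $\ell(\alpha)<T$ at which none of its companions belongs to $\Lambda$.

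*Step 4: an encoding.* Suppose that the outcome reaches the target $g$. Write its $2T$ permutations as tables. For each $\alpha\in\Lambda$, erase the entry used by $\alpha$ in step $\ell(\alpha)+1$. No other token of $\Lambda$ uses this entry. Thus $y$ distinct entries are erased, and the trajectory of each token of $\Lambda$ contains exactly one of them.

The erased entries can be recovered from $\Lambda$, $g$, and the remaining entries. For $(c,u)\in\Lambda$, follow its trajectory forward from $u$ until the missing entry is reached. Following it backward from $ug_c$ then gives the missing value.

There are $2^{O(m)}$ choices for $\Lambda$ and the locations of the erasures. If table $j$ has $y_j$ erasures, its remaining entries can be filled in $m!/y_j!$ ways. Since $m\le y\le N$, the multinomial theorem gives
$$\prod_{j=1}^{2T}y_j!\ \ge\ \frac{y!}{(2T)^y}\ \ge\ \Bigl(\frac m{6T}\Bigr)^y\ \ge\ 2^{-O(m)}m^{(1-3\theta)N}.$$
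Dividing by the total number $(m!)^{2T}$ of outcomes and adding (8), we obtain
$$\nu_T(g)\le2^{O(m)}m^{-(1-3\theta)N}\le m^{-(1-\eta)Km}$$
for large $m$. The claim follows from $|G|\le m^m$. ∎

### 4.2 Large Representations

Lemma 1 does not assert that the products are close to uniform. It does, however, control all representations of large dimension.

Fix $0<\gamma<1$, and call an irreducible representation $\rho$ *large* if $d_\rho\ge|G|^{\gamma/3}$. For $X\subseteq G^D$, define
$$f_\rho(\vec\pi)=\frac{\chi_\rho(\mathrm{prod}(\vec\pi))}{d_\rho}\in[-1,1],\qquad \mathrm{bias}_\gamma(X)=\max_{\rho\text{ large}}\bigl|\mathbb E[\mathbf 1_Xf_\rho]\bigr|.$$
Bias is subadditive over disjoint unions, and $\mathrm{bias}_\gamma(X)\le\mu(X)$.

**Lemma 2.** *For $k\ge2$ and $0<\gamma<1$, there are $T$ and $\delta>0$ such that, for sufficiently large $m$, all $D\ge T$, every large $\rho$, and every cylinder product $\Phi$,*
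$$\bigl|\mathbb E[f_\rho\Phi]\bigr|\le|G|^{-\delta D}.$$

*Proof.* Take $T$ from Lemma 1 with $\eta=\gamma/6$, and let $R$ be the representation of $G^K$ obtained from $\rho$. By (4),
$$\|\hat\nu_T(R)\|^2\le|G|^{\eta K}d_\rho^{-K}\le|G|^{-\gamma K/6}.$$
Successive groups of $T$ layers are independent and have the same ownership pattern. Hence $\hat\nu_D(R)$ equals $\hat\nu_T(R)^{\lfloor D/T\rfloor}$ times a matrix of norm at most one. Now (2) yields
$$\bigl|\mathbb E[f_\rho\Phi]\bigr|^K\le\frac{\operatorname{tr}\hat\nu_D(R)}{d_\rho^K}\le\|\hat\nu_D(R)\|\le|G|^{-\gamma K\lfloor D/T\rfloor/12}.$$
Since $\lfloor D/T\rfloor\ge D/(2T)$, we may take $\delta=\gamma/(24T)$. ∎

The remaining representations have too little total weight to single out one product.

**Lemma 3.** *For $0<\gamma<1$, sufficiently large $m$, and every $X\subseteq G^D$,*
$$\mu(X\cap Y)\le|G|^{\gamma-1}\mu(X)+\mathrm{bias}_\gamma(X).$$

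*Proof.* By (3),
$$\mu(X\cap Y)=\sum_\rho\frac{d_\rho^2}{|G|}\,\mathbb E[\mathbf 1_Xf_\rho].$$
The large representations contribute at most $\mathrm{bias}_\gamma(X)$. The others contribute at most $2^m|G|^{2\gamma/3-1}\mu(X)$, and $2^m\le|G|^{\gamma/3}$ for large $m$. ∎

**Theorem 2.** *For $k\ge2$ and $0<\gamma<1$, there are $T$ and $\delta>0$ with the following property. For sufficiently large $m$, all $D\ge T$, every $k$-player cylinder intersection $X\subseteq S_m^D$, and every $g\in S_m$,*
$$\mu\{\vec\pi\in X\mid\pi_1\cdots\pi_D=g\}\ \le\ (m!)^{\gamma-1}\mu(X)+(m!)^{-\delta D}.$$

*Proof.* Replacing $\pi_D$ by $\pi_Dg^{-1}$ preserves $\mu$ and cylinder intersections, so we may assume $g=\mathrm{id}$. Apply Lemmas 2 and 3. ∎

This already has a consequence for acyclicity constraints, which serve as another back-end for ASP [3]. In the number-on-forehead version of acyclicity, there are $k$ arc sets on $n$ common vertices, and player $i$ sees all but the $i$th. The question is whether their union is acyclic. The *nondeterministic complexity* is the logarithm of the least number of cylinder intersections whose union is the set of positive instances.

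**Corollary 1.** *For every fixed $k\ge2$, the nondeterministic number-on-forehead complexity of acyclicity on $n$ vertices is $\Theta(n\log n)$.*

*Proof.* Each of the $n!$ vertex orders gives a cylinder intersection stating that all arcs point forward. This proves the upper bound.

For the lower bound, apply Theorem 2 with $\gamma=1/2$. Fix $D\ge\max(T,2/\delta)$ and put $m=\lfloor n/(D+1)\rfloor$. Use vertices $(\ell,u)$ with $0\le\ell\le D$ and $u\in[m]$, leaving any others isolated. Put the arcs $(\ell-1,u)\to(\ell,u\pi_\ell)$ into arc set $i(\ell)$. For $u<m$, add the fixed arcs $(0,u)\to(0,u+1)$ and $(D,u)\to(0,u+1)$ to the first set.

Let $\sigma=\mathrm{prod}(\vec\pi)$. If $\sigma=\mathrm{id}$, listing the strands consecutively gives a topological order. Otherwise $u\sigma<u$ for some $u$, and there is a cycle through $(0,u)$, $(D,u\sigma)$, and $(0,u\sigma+1)$.

A cover of the acyclic instances thus yields cylinder intersections with union $Y$. By Theorem 2, each has measure at most $2|G|^{-2}$. At least $m!/2=2^{\Omega(n\log n)}$ of them are needed. ∎

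## 5 Generalizations Toward Loop Formulas and Numeric Variables

Formulas of kinds (b) and (c) in Definition 2 may read every layer, so their slices need not be cylinder intersections. We show that these slices still have small bias.

### 5.1 Equations and Loop Formulas

A *set condition* on layer $\ell$ has the form $U\pi_\ell=V$ with $U,V\subseteq[m]$. A satisfiable conjunction of set conditions on one layer is equivalent to prescribing the image of each block of a partition of $[m]$. Two points lie in the same *block* when they belong to the same sets $U$. Adding conditions refines the partition.

**Example 2.** On candidates, the atom $e_{\ell,u,v}$ is the set condition $\{u\}\pi_\ell=\{v\}$.

Now consider the loop formula of $L$, and put $L_\ell=\{u\mid a_{\ell,u}\in L\}$. If a rule in (6) contributes a disjunct, the formula holds for every candidate. Otherwise it fails exactly when no applicable rule in (5) enters $L$ from outside. It is then equivalent to
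$$\Bigl(\bigwedge_{\ell=1}^mL_{\ell-1}\pi_\ell=L_\ell\Bigr)\to\bot.\qquad∎$$

**Lemma 4.** *For $w,p\ge1$ and $0<\gamma<1$, there is $\delta>0$ such that, for sufficiently large $m$, every slice $X$ of a $(w,p)$-admissible translation of $P_m$ satisfies $\mathrm{bias}_\gamma(X)\le n^{-\delta n}$.*

*Proof.* Put $h=12p+4$ and $k=h+2w+1$. Let $\delta_0$ be the constant of Lemma 2 for $k$ and $\gamma$, and set $J=\delta_0m^2/6$.

*Step 1: equations.* Call a set *simple* if it is defined by conditions on fewer than $k$ layers each, together with linear equations and congruences over input atoms.

An integer equation over atoms is equivalent to a congruence with a sufficiently large modulus. Each congruence can be written as $\sum_\ell\lambda_\ell(\pi_\ell)\equiv0\pmod Q$. If $\omega$ is a primitive $Q$th root of unity, its indicator is
$$\frac1Q\sum_{j=0}^{Q-1}\prod_\ell\omega^{\,j\lambda_\ell(\pi_\ell)}.$$
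Each factor depends on one layer. The indicator of a simple set is therefore an average of cylinder products. By Lemma 2 and $m!\ge m^{m/2}$, its bias is at most
$$|G|^{-\delta_0m}\le m^{-3J}.\tag{9}$$

*Step 2: a partition.* By Example 2, each formula of kind (c) becomes an implication $E_1\wedge\dots\wedge E_m\to\phi$. Here $E_\ell$ is a possibly empty conjunction of set conditions on layer $\ell$, and $\phi$ depends on at most $2w$ layers. There are at most $n^p\le m^{3p}$ such implications.

Given $\vec\pi$, process them in a fixed order. Maintain a set $C=C_1\times\dots\times C_m$ containing $\vec\pi$, initially $G^m$. Each $C_\ell$ will be defined by set conditions. Call layer $\ell$ *critical* for the current implication if $E_\ell$ has probability at most $m^{-1/2}$ under the uniform distribution on $C_\ell$.

If fewer than $h$ layers are critical, proceed to the next implication. Otherwise, test whether $\vec\pi$ satisfies $E_\ell$ on all of the first $h$ critical layers. On failure, proceed to the next implication. On success, add these conditions to $C$ and repeat with the same implication. Each success multiplies $\mu(C)$ by at most $m^{-h/2}$, so the procedure terminates.

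The *record* of $\vec\pi$ lists the implications at which successes occurred, with repetitions. It determines all tests, their outcomes, and the final set $C$. The tuples with a given record form a *cell*, which is contained in that set $C$. There are at most $m^{3pj}$ records with $j$ successes. Summing over the records that occur gives
$$\sum_{\text{records}}\mu(C)^{1/2}\le\sum_{j\ge0}m^{3pj-hj/4}=\sum_{j\ge0}m^{-j}\le2.\tag{10}$$

Discard the cells with $\mu(C)<m^{-J}$. By (10), their total measure is at most $2m^{-J/2}$, and at most $2m^{J/2}$ cells remain.

*Step 3: small blocks.* Consider a remaining cell. Call a block *small* if it has fewer than $\sqrt m$ points. Let $y$ be the number of points in small blocks of the final sets $C_\ell$, summed over all layers. By (1), for large $m$,
$$m^{-J}\le\mu(C)\le(3/\sqrt m)^y\le m^{-y/4}.$$
Hence $y\le4J$. Split the cell into *pieces* by specifying the images of these $y$ points. This creates at most $(\sqrt m)^y\le m^{2J}$ pieces.

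*Step 4: $X$ meets each piece in a simple set.* The piece itself is defined by test outcomes, each involving $h$ layers, and by individual images. Formulas of kinds (a) and (b) already have the required form. An implication of kind (c) whose last test failed is true throughout the piece.

Consider any other implication at the moment when the procedure leaves it. Let $\ell$ be a noncritical layer, and let $U\pi_\ell=V$ be one of the conditions in $E_\ell$. If $U$ splits a block $B$ of $C_\ell$, the conditional probability of this condition is at most
$$\binom{|B|}{|U\cap B|}^{-1}\le\frac1{|B|}.$$
Since $\ell$ is noncritical, $B$ must be small. Thus $U\pi_\ell$ is determined on $C_\ell$ by the images of points in small blocks. Those points remain in small blocks under refinement, so their images are fixed on the piece.

Consequently, every noncritical $E_\ell$ is constant on the piece. The implication reduces to a condition on fewer than $h+2w$ layers, as required.

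Combining (9) with the number of pieces and the discarded measure gives
$$\mathrm{bias}_\gamma(X)\le2m^{J/2}\cdot m^{2J}\cdot m^{-3J}+2m^{-J/2}=4m^{-\delta_0m^2/12}.$$
Since $n=m(m+1)$, this is at most $n^{-\delta n}$ for a suitable $\delta>0$ and large $m$. ∎

### 5.2 Numeric Variables

An unbounded variable has infinitely many values. We now use the fact that polynomially many linear constraints can distinguish only a limited number of assignments.

*Proof of Theorem 1.* Let $F$ be correct and $(w,p)$-admissible. By Proposition 2, its slices have union $Y$. Apply Lemmas 3 and 4 with $\gamma=1/2$, writing $\delta_1$ for the constant of Lemma 4. Every slice satisfies
$$\mu(X)\le|G|^{-1/2}\mu(X)+n^{-\delta_1n},$$
and hence $\mu(X)\le2n^{-\delta_1n}$. There must be at least $n^{\delta_1n}/(2\cdot m!)$ distinct slices.

For an upper bound on their number, first fix the $b$ new atoms. On candidates, the input atoms of one definition take at most $m^2$ combinations of values. Every numeric constraint occurs inside a $w$-local formula. As the candidate varies, it therefore specializes to at most $m^{2w}$ inequalities in the numeric variables. This gives $H\le n^{p+w}$ inequalities altogether.

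These have at most $\sum_{j\le q}\binom Hj\le(H+1)^q$ truth patterns on $\mathbb R^q$. Indeed, choose one point for each pattern and slightly relax the inequalities so that no chosen point lies on a boundary. The usual bound on the regions of a hyperplane arrangement then applies.

Numeric assignments with the same pattern yield the same slice. Therefore
$$2^b\,(n^{p+w}+1)^q\ \ge\ \frac{n^{\delta_1n}}{2\cdot m!}.$$
Taking logarithms and using $\log m!=o(n\log n)$ proves the theorem. ∎

The theorem also tolerates $o(n)$ arbitrary clauses or pseudo-Boolean inequalities with polynomially bounded coefficients. Each can be turned into an equation with $O(\log n)$ slack atoms, which changes $b$ by only $o(n\log n)$.

### 5.3 Counting

Counting is one of the applications emphasized in [15]. For this purpose, one might accept a translation with a small proportion of unstable models. Completion alone admits all candidates, of which a fraction $1/m!$ are stable. With too few new atoms, an admissible translation achieves almost no improvement in this exponent.

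**Theorem 3.** *For $w,p\ge1$ and $0<\gamma<1$, there is $\delta>0$ such that the following holds for sufficiently large $m$. Let $F$ be a complete $(w,p)$-admissible translation of $P_m$ with no numeric variables and at most $\delta n\log n$ new atoms. Among the models of $F$ that extend candidates, the fraction extending stable models is at most $2(m!)^{\gamma-1}$.*

*Proof.* Let $\delta_1$ be the constant of Lemma 4, and put $\delta=\delta_1/2$. The fraction in question is $A/B$, where
$$A=\sum_z\mu(X_z\cap Y),\qquad B=\sum_z\mu(X_z).$$
Summing Lemma 3 over the at most $n^{\delta n}$ assignments $z$ gives $A\le|G|^{\gamma-1}B+n^{-\delta n}$. Completeness gives $A\ge1/m!\ge2n^{-\delta n}$ for large $m$. Hence $A\le2|G|^{\gamma-1}B$. ∎

## 6 Conclusions

Level rankings spend one integer variable, or logarithmically many Boolean variables, on each recursive atom. Among admissible translations with fixed $w$ and $p$, this worst-case cost can be reduced by at most a constant factor. Arbitrary aggregates inside local formulas, global parity constraints, and polynomially many loop formulas do not change this. In particular, the number of level variables in the aggregate-preserving construction of [15] has the optimal order within this class.

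The results have definite limits. They bound the number of auxiliary symbols in terms of the number of defined atoms. Since $P_m$ has length $\Theta(n^{3/2})$, they do not give a superlinear bound in terms of program length. They also do not cover every polynomial-size set of clauses, because such a set may contain many clauses with positive input literals from unboundedly many definitions.

Two further questions remain open here. Our constant decreases very rapidly with $w$, whereas Example 1 saves only a factor of $w$. In addition, rule (6) has two recursive body atoms. Whether the same bound holds for plain reachability, and whether Zhang's two-party bound for connectivity [23] extends to more players, is not settled by our argument.
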